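# Harmonic Measure and the Exact Error of Least Squares for High Dimensional Non-Normal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identification of a stable linear system of dimension $n$ from one trajectory of length $N$, driven by isotropic Gaussian noise. For a large Jordan block the state has variance exponential in $n$. It has been suggested that rows of the data matrix then come close to the span of the other rows, so that Ordinary Least Squares (OLS) fails. We compute these distances and the error as $n$ and $N/n$ tend to infinity. Start a planar Brownian motion at a random eigenvalue, and stop it when it leaves the intersection of the *pseudospectrum* with the unit disc. Then $Nn^{-2}\|\hat A-A\|_F^2$ converges to the mean of $1-|z|^2$ at the stopping point. This holds for a class of matrices that includes Jordan blocks and two-sided banded Toeplitz matrices whose symbol traces a simple curve. For these Toeplitz systems we also find the distances row by row. The Jordan block shows a *sharp transition in the row index*. At eigenvalue $0.9$, about 28% of the rows lie at distance of order $\sqrt N$ from the span of the others. The remaining rows are exponentially far, and the matching columns of $A$ are learned to exponential accuracy.

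## 1 Introduction

Estimating $A$ from a trajectory of $x_{t+1}=Ax_t+\eta_t$ is a basic problem in control and time series analysis. Naeem and Pajic [10] approach it through the distance $d_j$ between row $j$ of the data matrix and the span of the other rows. They argue, without a complete proof, that the spatial correlations of a stable Jordan block make some $d_j$ small and so defeat OLS. In [11] they study the exponential growth of the largest singular value further. We ask: *how far is each row from the others, and what error results?*

Existing bounds do not answer this. For a Jordan block, the guarantees of [16, 17] require $N$ of order at least $n^2$. Those of [8] involve $\sum_t\|A^t\|$, which is exponential in $n$. For fixed $n$, the central limit theorem gives squared error $n\operatorname{tr}(P^{-1})/N$, where $P$ is the stationary covariance. Zhou and Tu [22] obtain finite-sample bounds of this form up to a constant factor, with the trace left unevaluated.

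For translation invariant systems, $P$ is computed frequency by frequency [1]. That method fails here, because some frequencies of a stable Jordan block are unstable. Potential theory is known to govern the exponentially small eigenvalues of Toeplitz operators [4]. The OLS error, however, depends on the eigenvalues of $P^{-1}$ that are of order one.

**Contributions and main results:** We first show that $P^{-1}$ determines the distances and the error as soon as $N/n\to\infty$, for all systems with bounded norm and spectral radius bounded away from one (Theorem 3.1). Our main result expresses the limiting spectrum of $P^{-1}$, and hence the error, through a harmonic measure (Theorem 3.3). For the Jordan block with eigenvalue $0.9$, the squared error is about $0.056\,n^2/N$. The diagonal system $0.9I$ gives $0.19\,n^2/N$, so the spatial correlations help. We then find the profile of the distances for banded Toeplitz systems with coupling in both directions (Theorem 4.1), and the exact transition for the Jordan block (Theorem 4.2). Exponentially large distances also occur for tridiagonal matrices with distinct real eigenvalues, so they are not caused by a lack of diagonalizability.

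**Structure of the paper:** Section 2 fixes notation and proves a concentration inequality. Section 3 states the estimation problem and computes the error. Section 4 treats individual rows, and Section 5 discusses what remains open.

## 2 Concentration of measure for whitened trajectories

**Notations:** $\mathbb D$ is the open unit disc and $\mathbb T$ is the unit circle. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For a matrix $Y$ of any shape,
$$\|Y\|_p=\big(\tfrac1n\operatorname{tr}|Y|^p\big)^{1/p},\qquad |||Y|||_p=\big(\mathbb E\|Y\|_p^p\big)^{1/p}.$$
Constants $c,C>0$ never depend on $n$, $N$ or $p$.

**Stability and whitening:** Throughout, $A=A_n$ is real, $x_0=0$, the $\eta_t\sim\mathcal N(0,I_n)$ are independent, and
$$\|A\|\le K,\qquad \rho(A)\le\rho<1\tag{S}$$
for fixed $K$ and $\rho$. The stationary covariance solves $P=APA^T+I$. Put $Q=P^{-1}\preceq I$ and $B=Q^{1/2}AQ^{-1/2}$, the classical input-normal form [9]. Then
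$$BQ^{1/2}=Q^{1/2}A,\qquad BB^T=I-Q.\tag{1}$$
So $B$ is a contraction with the same eigenvalues as $A$.

Let $R_z=(z-A)^{-1}$, so that $(z-B)^{-1}Q^{1/2}=Q^{1/2}R_z$. As in the theory of contractions [19], consider
$$\Phi=(z-B)^{-1}(I-\bar zB)=\bar z+(1-|z|^2)(z-B)^{-1}.$$
Expanding with (1) gives $\Phi\Phi^*=I+(1-|z|^2)Q^{1/2}R_zR_z^*Q^{1/2}$. Consequently
$$\sigma_i(Q^{1/2}R_z)\le\sigma_i\big((z-B)^{-1}\big)\le\frac{2+\sigma_i(Q^{1/2}R_z)}{1-|z|^2},\tag{2}$$
where only the second inequality requires $|z|<1$.

**Theorem 2.1** (Khintchine and martingale inequalities [12, 15]). *Let $p\ge2$. A centered matrix $V$ with jointly Gaussian entries satisfies*
$$|||V|||_p\le C\sqrt p\,\max\big\{\|(\mathbb EVV^T)^{1/2}\|_p,\ \|(\mathbb EV^TV)^{1/2}\|_p\big\}.$$
*Matrix martingale differences satisfy $|||\sum_b\Delta_b|||_p^2\le(p-1)\sum_b|||\Delta_b|||_p^2$.*

**Theorem 2.2.** *Let $\xi_t=Q^{1/2}x_t$, $v_t=(\xi_t,\eta_t)\in\mathbb R^{2n}$ and $D=\frac1N\sum_{t<N}v_tv_t^T-I$. For $N\ge n$ and $p\ge2$,*
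$$|||D|||_p\le Cp^{3/2}\sqrt{n/N}.$$

*Proof.* On the circle $|z|=(1+\rho)/2$,
$$\|(z-B)^{-1}\|\le\frac{\|z-B\|^{n-1}}{|\det(z-B)|}\le\Big(\frac4{1-\rho}\Big)^n.$$
By Cauchy's formula there is an integer $\ell\in[n,Cn]$ with $\|B^\ell\|\le1/2$. Since $\mathbb E\xi_t\xi_t^T=I-B^t(B^t)^T$, we get $\|\mathbb ED\|\le2\ell/N$.

Cut time into blocks of length $\ell$, the last possibly shorter. Let $V_b$ have as columns the $v_t$ of block $b$. Then $\|\mathbb EV_bV_b^T\|\le\ell$. Add $B^tg$ to each $\xi_t$, with one independent $g\sim\mathcal N(0,I)$. This makes the process stationary and increases the matrix $(\mathbb E\xi_s^T\xi_t)_{s,t}$ in the semidefinite order. Its entries become $\operatorname{tr}B^{|s-t|}$, of modulus at most $n\rho^{|s-t|}$. Hence $\|\mathbb EV_b^TV_b\|\le Cn$, and Theorem 2.1 gives $|||V_b|||_{2p}\le C\sqrt{pn}$.

Let $V_{b,k}$ be the part of $V_b$ that is linear in the noise of block $b-k$. It is a conditional expectation of $V_b$, so it obeys the same bound. For $1\le k\le b$ it has the law of $(B^{(k-1)\ell}\oplus0)V_{b,1}$. Thus $|||V_{b,k}|||_{2p}\le C2^{-k}\sqrt{pn}$.

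We now use the projection method of [21]. Let $\mathcal F_i$ be generated by the noise blocks $0,\dots,i$, and set
$$\Delta_{b,k}=\mathbb E[V_bV_b^T\mid\mathcal F_{b-k}]-\mathbb E[V_bV_b^T\mid\mathcal F_{b-k-1}].$$
This is a conditional expectation of the change in $V_bV_b^T$ when block $b-k$ is resampled. Hölder's inequality gives $|||\Delta_{b,k}|||_p\le C2^{-k}pn$. For fixed $k$ these are at most $2N/n$ martingale differences in $b$. Apply Theorem 2.1 and sum over $k$, using $N(D-\mathbb ED)=\sum_k\sum_b\Delta_{b,k}$. ∎

## 3 Problem statement: least squares from a single trajectory

### 3.1 The estimator and the distances between rows

Let $\mathbb X=[x_0,\dots,x_{N-1}]$ and $E=[\eta_0,\dots,\eta_{N-1}]$. Let $d_j$ be the distance from row $j$ of $\mathbb X$ to the span of the other rows. The OLS estimator $\hat A$ and the distances satisfy
$$\hat A-A=E\mathbb X^T(\mathbb X\mathbb X^T)^{-1},\qquad d_j^{-2}=\big((\mathbb X\mathbb X^T)^{-1}\big)_{jj}.$$
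The second formula underlies the negative second moment identity [20].

**Theorem 3.1.** *Assume (S), $n\to\infty$ and $N/n\to\infty$. Then, in probability,*
$$\|N(\mathbb X\mathbb X^T)^{-1}-Q\|_2\to0,\qquad \frac1n\sum_j\Big|\frac Nn\|(\hat A-A)e_j\|^2-Q_{jj}\Big|\to0.\tag{3}$$
*If $N/(n\log^6n)\to\infty$, then uniformly in $j$,*
$$N/d_j^2=(1+o_{\mathbb P}(1))\,Q_{jj},\qquad\|(\hat A-A)e_j\|^2=(1+o_{\mathbb P}(1))\,n/d_j^2.\tag{4}$$

*Proof.* The map from $(x_1,\dots,x_{N-1})$ to $(\eta_0,\dots,\eta_{N-2})$ has norm at most $1+K$. So the former vector has covariance at least $(1+K)^{-2}I$. In law, $[x_1,\dots,x_{N-1}]=Y+Y'/(1+K)$, with $Y'$ standard Gaussian and independent of $Y$. Restrict to the kernel of $Y$, which has dimension at least $N-1-n$. The Gaussian singular value bounds of [3] then give, with probability tending to one,
$$\sigma_n(\mathbb X)\ge c\sqrt N,\qquad\|E\|\le C\sqrt N.\tag{5}$$

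Put $S=\frac1N\sum\xi_t\xi_t^T$ and $H=\frac1N\sum\eta_t\xi_t^T$. Both $S-I$ and $H$ are blocks of $D$, and
$$N(\mathbb X\mathbb X^T)^{-1}=Q^{1/2}S^{-1}Q^{1/2},\qquad\hat A-A=HS^{-1}Q^{1/2}.$$
On the event (5), $\|S^{-1/2}Q^{1/2}\|\le C$ and $\|HS^{-1/2}\|\le C$. Let $\Pi$ be the spectral projection of $S$ on $[0,1/2)$. Checking each eigenvalue shows that
$$S^{-1}=I+U+S^{-1/2}\Pi S^{-1/2},\qquad|U|\preceq2|S-I|,\qquad\|\Pi\|_2\le4\|D\|_4^2.$$
Theorem 2.2 now gives the first limit in (3). With Hölder's inequality it also gives
$$\|\hat A-A-HQ^{1/2}\|_2\le C\|D\|_4^2=O_{\mathbb P}(n/N).\tag{6}$$

Fix a unit vector $w$, and put $c_t=w^T\xi_t$ and $W_t=\sum_{s<t}c_s\eta_s$. Each $c_t$ is Gaussian with variance at most one. By Burkholder's inequality, $\|W_t\|$ has $L^8$ norm at most $C\sqrt{nN}$. The martingale $\|W_t\|^2-n\sum_{s<t}c_s^2$ has increments
$$2c_tW_t^T\eta_t+c_t^2(\|\eta_t\|^2-n),$$
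of $L^4$ norm at most $C\sqrt{nN}$. By Burkholder again, $\frac Nn\|Hw\|^2-w^TSw$ has $L^4$ norm $O(n^{-1/2})$. A union bound over the $n$ directions $Q^{1/2}e_j$ gives, uniformly in $j$,
$$\tfrac Nn\|HQ^{1/2}e_j\|^2=(Q^{1/2}SQ^{1/2})_{jj}+o_{\mathbb P}(1)\,Q_{jj}.\tag{7}$$
The second limit in (3) follows from (6), (7), $\|S-I\|_2\to0$ and Cauchy–Schwarz.

For (4), take $p=\log n$ in Theorem 2.2 to get $\|D\|=O_{\mathbb P}(\sqrt{n\log^3n/N})$. Then $\|S^{-1}-I\|=o_{\mathbb P}(1)$ and $\|H(S^{-1}-I)\|=o_{\mathbb P}(\sqrt{n/N})$. Combine these with (7). ∎

### 3.2 Learning rate for nearly normal dynamics

**Definition 3.2.** Let $\Sigma\subset\mathbb C$ be compact with connected complement. The sequence $A_n$ is *nearly normal with pseudospectrum $\Sigma$ and eigenvalue law $\mu$* if:

- (a) there are normal matrices $A_n^\circ$ with spectrum in $\partial\Sigma$ and $\|A_n-A_n^\circ\|_F^2=o(n)$;
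- (b) $\limsup_n\|(z-A_n)^{-1}\|<\infty$ for every $z\notin\Sigma$;
- (c) the empirical eigenvalue distribution of $A_n$ converges to $\mu$.

A Jordan block with eigenvalue $\lambda$ differs from a circulant in one entry. It qualifies with $\Sigma=\{|z-\lambda|\le1\}$ and $\mu=\delta_\lambda$.

Put $L=\operatorname{int}\Sigma\cap\mathbb D$. Let $Z$ be standard planar Brownian motion with $Z_0\sim\mu$, and let $t_L=\inf\{t\ge0:Z_t\notin L\}$. The law $\omega$ of $Z_{t_L}$ is the *harmonic measure* of $L$ seen from $\mu$.

**Theorem 3.3.** *Let $A_n$ be nearly normal and satisfy (S). Let $n\to\infty$ and $N/n\to\infty$. In probability, the empirical distribution of the numbers $N/\sigma_i^2(\mathbb X)$ converges to the law of $1-|Z_{t_L}|^2$. Moreover, both $\frac N{n^2}\|\hat A-A\|_F^2$ and $\frac Nn\sum_jd_j^{-2}$ converge in probability to*
$$\mathcal E=\int(1-|z|^2)\,d\omega=\int(1-|z|^2)\,d\mu-2\,\mathbb E\,t_L.$$

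The last integral is the error constant of a normal system with the same eigenvalues. Non-normality lowers it by exactly twice the expected exit time.

**Limit of the whitened system:** We use the tracial ultraproduct [12]. Fix a free ultrafilter on $\mathbb N$. Take norm-bounded sequences of complex $n\times n$ matrices, modulo those with $\|Y_n\|_2\to0$ along the ultrafilter. They form a von Neumann algebra with faithful normal trace $\tau=\lim\frac1n\operatorname{tr}$. A limit that is the same for every ultrafilter is an ordinary limit.

Let $\mathsf a,\mathsf b,\mathsf s$ be the classes of $A,B,Q^{1/2}$. By (a), $\mathsf a$ is normal with spectrum in $\partial\Sigma$. By (1),
$$\mathsf{bs}=\mathsf{sa},\qquad\mathsf{bb}^*=1-\mathsf s^2.$$

**Lemma 3.4.** *Let $\mathsf e$ be the support projection of $\mathsf s$. Then $\mathsf e$ commutes with $\mathsf a$ and $\mathsf b$, and $\mathsf e\le1_{\{|\mathsf a|<1\}}$. Moreover $\mathsf{be}=\mathsf{ae}$, and $\mathsf b$ is unitary on the range of $1-\mathsf e$. In particular $\mathsf b$ is normal and $\mathsf s^2=(1-|\mathsf a|^2)\mathsf e$.*

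*Proof.* Put $\mathsf f=1-\mathsf e$. From $\mathsf{saf}=\mathsf{bsf}=0$ we get $\mathsf{eaf}=0$. Normality gives
$$0=\tau\big(\mathsf e(\mathsf a^*\mathsf a-\mathsf{aa}^*)\big)=\|\mathsf{fae}\|_2^2-\|\mathsf{eaf}\|_2^2.$$
So $\mathsf e$ commutes with $\mathsf a$.

From $\mathsf{fbs}=\mathsf{fsa}=0$ we get $\mathsf{fbe}=0$. Hence $(\mathsf{fbf})(\mathsf{fbf})^*=\mathsf{fbb}^*\mathsf f=\mathsf f$. The trace is finite and faithful, so $\mathsf{fbf}$ is unitary on the range of $\mathsf f$. Since $\|\mathsf{bf}\|_2^2\le\tau(\mathsf f)=\|\mathsf{fbf}\|_2^2$, also $\mathsf{ebf}=0$.

Let $\mathsf p_k=\sum_{i<k}|\mathsf a|^{2i}$. Iterating $1=\mathsf s^2+\mathsf{bb}^*$ gives
$$1=\mathsf s\,\mathsf p_k\mathsf s+\mathsf b^k\mathsf b^{*k}.$$
Thus $k\,\mathsf s1_{\{|\mathsf a|\ge1\}}\mathsf s\le1$ for all $k$, which forces $\mathsf e\le1_{\{|\mathsf a|<1\}}$. It follows that $\|\mathsf b^k\mathsf s\|_2=\|\mathsf{sa}^k\mathsf e\|_2\to0$. For every $\epsilon>0$,
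$$\|\mathsf b^k\mathsf e\|_2\le\epsilon^{-1}\|\mathsf b^k\mathsf s\|_2+\|1_{\{0<\mathsf s<\epsilon\}}\|_2.$$
So $\|\mathsf b^k\mathsf e\|_2\to0$, and $\tau(\mathsf s\,\mathsf p_k\mathsf s)\to\tau(\mathsf e)$.

The element $\mathsf w_k=\mathsf p_k^{1/2}\mathsf s^2\mathsf p_k^{1/2}$ has the same norm and trace as $\mathsf s\,\mathsf p_k\mathsf s$, and is supported under $\mathsf e$. Hence $0\le\mathsf w_k\le\mathsf e$ and $\|\mathsf w_k-\mathsf e\|_2\to0$. As $\mathsf p_k\ge1$, we obtain
$$\mathsf s^2=\lim_k\mathsf p_k^{-1}\mathsf e=(1-|\mathsf a|^2)\mathsf e.$$
So $\mathsf s$ commutes with $\mathsf a$. Then $(\mathsf b-\mathsf a)\mathsf s=0$, which gives $\mathsf{be}=\mathsf{ae}$. ∎

*Proof of Theorem 3.3.* Let $\omega'$ be the spectral law of $\mathsf b$. By the lemma it is carried by $\partial\Sigma\cup\mathbb T$. We show that $\omega'=\omega$.

Put $\mathcal K=\Sigma\cap\overline{\mathbb D}$. By (b) and (S), $\mu$ is carried by $\mathcal K$. The norm of $(z-B)^{-1}$ stays bounded for $|z|>1$, because $B$ is a contraction. It stays bounded for $z\in\mathbb D\setminus\Sigma$ by (2) and (b). At all these points,
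$$\int\frac{d\omega'(w)}{z-w}=\lim\frac1n\operatorname{tr}(z-B)^{-1}=\int\frac{d\mu(w)}{z-w}.$$
The circle has zero area, so the Cauchy transform of $\omega'-\mu$ vanishes almost everywhere off $\mathcal K$. Applying $\bar\partial$ in the sense of distributions shows that $\omega'$ is carried by $\mathcal K$. It is therefore carried by $\mathcal K\cap(\partial\Sigma\cup\mathbb T)=\partial\mathcal K$. So is $\omega$, because $L=\operatorname{int}\mathcal K$.

Since $\operatorname{tr}B^k=\operatorname{tr}A^k$, and by optional stopping,
$$\int z^k\,d\omega'=\int z^k\,d\mu=\int z^k\,d\omega\qquad(k\ge0).$$
The complement of $\mathcal K$ is a union of two overlapping connected sets, so it is connected. For such a compact set, the Walsh–Lebesgue theorem [5] says that real parts of polynomials are dense in $C(\partial\mathcal K,\mathbb R)$. Hence $\omega'=\omega$.

As $\mathsf s^2=1-|\mathsf b|^2$, the eigenvalue distribution of $Q$ converges to the law of $1-|Z_{t_L}|^2$. Theorem 3.1 and the Hoffman–Wielandt inequality give the stated limits. The second formula for $\mathcal E$ holds because $|Z_t|^2-2t$ is a martingale. ∎

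## 4 Structure of row distances associated with Toeplitz operators

**Banded dynamics:** For $f=\sum f_k\zeta^k$, write $T_n(f)=(f_{l-j})_{j,l=1}^n$. Let $A=T_n(a)$, where $a(\zeta)=\sum_{|k|\le r}a_k\zeta^k$ has real coefficients. Call $a$ *simple* if it is injective on $\mathbb T$ and $a'\ne0$ there. Then $a(\mathbb T)$ bounds a domain $\Omega$. Reversing the order of the coordinates if needed, we take the curve to run counterclockwise. An example is $a_{-1}\zeta^{-1}+a_0+a_1\zeta$ with $a_1>a_{-1}>0$, for which $A$ has distinct real eigenvalues.

These matrices are nearly normal with $\Sigma=\overline\Omega$, in agreement with [14]. Circulants give (a). Condition (b) is the finite section theorem: if a Laurent polynomial $f$ has no zeros on $\mathbb T$ and winding number zero, then $\limsup\|T_n(f)^{-1}\|<\infty$ [2]. Condition (c) is Hirschman's theorem [7], and is trivial for triangular $A$. Also, $A$ is similar to $T_n(a(\gamma\,\cdot))$. Taking $\gamma$ slightly below one, the finite section theorem shows that for large $n$ the eigenvalues lie in a fixed compact subset of $L=\Omega\cap\mathbb D$.

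Write $\omega|_{\mathbb D}$ as the image of $m(\theta)\,d\theta/2\pi$ under $\theta\mapsto a(e^{i\theta})$, with $m=0$ where $|a|\ge1$. Step 1 below shows that this density exists. Call $u_j=1-j/n$ the *depth* of row $j$, and put
$$F(u)=\frac1{2\pi}\int_{\{\theta:\,m(\theta)>u\}}\big(1-|a(e^{i\theta})|^2\big)\,d\theta.$$
Thus a stable frequency $\theta$ contributes only down to depth $m(\theta)$.

**Theorem 4.1.** *Let $a$ be simple, let $A=T_n(a)$ satisfy (S), and let $n\to\infty$ and $N/n\to\infty$.*

*(i) In probability,*
$$\frac1n\sum_j\Big|\frac N{d_j^2}-F(u_j)\Big|\to0,\qquad\frac1n\sum_j\Big|\frac Nn\|(\hat A-A)e_j\|^2-F(u_j)\Big|\to0.$$

*If $\max_{\mathbb T}|a|>1$, the following also hold with probability tending to one.*

*(ii) For each $\epsilon>0$ there is $c>0$ such that at least $(\omega(\mathbb T)-\epsilon)n$ singular values of $\mathbb X$ exceed $e^{cn}\sqrt N$.*

*(iii) Suppose $N/(n\log^6n)\to\infty$. There is $u_*<1$ such that, for each compact interval in $(u_*,1)$ and some $c>0$, all rows with depth in that interval satisfy $d_j\ge e^{cn}\sqrt N$ and $\|(\hat A-A)e_j\|\le e^{-cn}/\sqrt N$.*

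*Proof.* If $|a|\equiv1$ on $\mathbb T$, then $F=0$ and $\mathsf s=0$ by Lemma 3.4, so (3) proves (i). Otherwise $|a|=1$ at only finitely many points of $\mathbb T$, which we assume from now on.

*Step 1: growth of the resolvent.* Let
$$G(z)=\int\log|z-w|\,d(\omega-\mu)(w).$$
This is the Green potential of $\mu$ in $L$. The components of $L$ are simply connected. So $G$ is nonnegative, continuous off $\operatorname{supp}\mu$, harmonic in $L\setminus\operatorname{supp}\mu$, and zero outside $L$ [13].

Where $|a|<1$ on $\mathbb T$, the function $G\circ a$ extends harmonically from inside the circle by reflection. Since $\omega=\Delta G/2\pi$ near the curve, $m$ exists and is the inward normal derivative of $G\circ a$. Where $|a|>1$, $G\circ a$ vanishes nearby. Hence, locally uniformly where $|a(e^{i\theta})|\ne1$,
$$G(a(e^{-s+i\theta}))=m(\theta)s+O(s^2)\qquad(s\downarrow0).\tag{8}$$

Next we regularize the determinant, as in Girko's Hermitization [6]. For $\epsilon>0$,
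$$\|(z-B)^{-1}\|\le\frac{\det(|z-B|^2+\epsilon^2)^{1/2}}{\epsilon\,|\det(z-A)|}.$$
Take $z$ in a compact set that stays a positive distance from the eigenvalues. Since $\mathsf b$ is normal with law $\omega$, $\frac1n\log$ of the right side converges to
$$\tfrac12\int\log(|z-w|^2+\epsilon^2)\,d\omega-\int\log|z-w|\,d\mu.$$
The convergence is uniform by equicontinuity. As $\epsilon\downarrow0$ this limit decreases to $G$, uniformly by Dini's theorem. Therefore, uniformly on such sets,
$$\|(z-B)^{-1}\|\le e^{nG(z)+o(n)}.\tag{9}$$

*Step 2: approximate eigenvectors.* Choose $\gamma<1$ so that $a$ is injective on $\gamma\le|w|\le1/\gamma$, and let $\zeta$ lie in the interior of this annulus. The polynomial $w^r(a(w)-a(\zeta))$ has exactly $r$ roots in $|w|<\gamma$. Indeed, this number does not depend on $\zeta$, and for $|\zeta|>1$ it equals $r$ by the argument principle. Let $\chi_\zeta$ be the monic polynomial with these roots. Its coefficients are holomorphic in $\zeta$. Define
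$$\psi_\zeta(j)=\frac{\zeta^{1-r}\chi_\zeta(\zeta)}{2\pi i}\oint_{|w|=1/\gamma}\frac{w^{j+r-1}\,dw}{(w-\zeta)\chi_\zeta(w)}\qquad(j\ge1-r).$$
For $j\le0$ the integrand is $O(w^{-2})$ at infinity, so $\psi_\zeta(j)=0$. For $j\ge1$,
$$\sum_ka_k\psi_\zeta(j+k)-a(\zeta)\psi_\zeta(j)=0,$$
because the corresponding integrand is a polynomial. Taking the residue at $\zeta$ gives $\psi_\zeta(j)=\zeta^j+\varepsilon_\zeta(j)$. Here $\varepsilon_\zeta(j)$ is holomorphic in $\zeta$ and is $O(\gamma^j)$ locally uniformly.

Restrict these vectors to $1\le j\le n$. Then $\|(A-a(\zeta))\psi_\zeta\|\le C|\zeta|^n$. By (2) and (9), for fixed small $s>0$ and $|\zeta|=e^{-s}$,
$$\|Q^{1/2}\psi_\zeta\|\le e^{n[G(a(\zeta))-s]+o(n)}.$$
If $h$ is holomorphic in $\mathbb C\setminus\{0\}$, then
$$T_n(h)e_j=\frac1{2\pi i}\oint_{\mathbb T}h(\zeta)\zeta^{-j-1}(\psi_\zeta-\varepsilon_\zeta)\,d\zeta.$$
Move the contour to $|\zeta|=e^{-s}$ for the first term and to $|\zeta|=e^s$ for the second. Uniformly in $j$ and $h$,
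$$\|Q^{1/2}T_n(h)e_j\|\le e^{o(n)}\max_{|\zeta|=e^{-s}}|h(\zeta)|\,e^{n[G(a(\zeta))-u_js]}+Ce^{-js}\max_{|\zeta|=e^s}|h(\zeta)|.\tag{10}$$

*Step 3: localization in frequency and depth.* We use analytic windows, in the manner of [18]. Let $J$ be a closed arc on which $|a|\ne1$, and let $\max_Jm<u'<u''<1$. Put
$$k_n(\zeta)=e^{n(\zeta+1/\zeta)/2},\qquad h_n(\zeta)=\frac{\int_Jk_n(\zeta e^{-i\phi})\,d\phi}{\int_0^{2\pi}k_n(e^{i\phi})\,d\phi}.$$
On $\mathbb T$ we have $0\le h_n\le1$ and $h_n\to1_J$ in $L^2$. If $\delta$ is the angular distance from $\theta$ to $J$, then
$$|h_n(e^{\pm s+i\theta})|\le C\sqrt n\,e^{n(\cosh s\cos\delta-1)}.$$

Apply (10) with $u_j\in[u',u'']$, and fix a small $\delta_0>0$. There are three exponents to check.

- In the first term with $\delta\le\delta_0$, the exponent per unit $n$ is at most $-(u'-m(\theta))s+O(s^2)$, by (8).
- In the first term with $\delta>\delta_0$, it is at most $\cos\delta_0-1+o(1)$ as $s\to0$, since $G$ vanishes on $a(\mathbb T)$.
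- In the second term, it is at most $-(1-u'')s+O(s^2)$.

All three are negative for small $s$. So, if $\Pi'$ is the coordinate projection on depths $[u',u'']$,
$$\|Q^{1/2}T_n(h_n)\Pi'\|\le e^{-cn}\quad\text{for large }n.\tag{11}$$

*Step 4: the profile.* Let $\mathsf z$ and $\mathsf u$ be the classes of $T_n(\zeta)$ and $\operatorname{diag}(u_j)$. They are commuting normal elements, jointly uniform on $\mathbb T\times[0,1]$, and $\mathsf a=a(\mathsf z)$. Since $\|T_n(f)\|_2\le\|f\|_{L^2}$, the class of $T_n(h_n)\Pi'$ is $1_J(\mathsf z)1_{[u',u'']}(\mathsf u)$. By (11), $\mathsf s$ annihilates this projection.

Countably many such rectangles cover $\{u>m(\theta)\}$ up to a null set. Hence $\mathsf e\le1_{\{\mathsf u<m(\mathsf z)\}}$. The right side has trace at most $\int m\,d\theta/2\pi=\omega(\mathbb D)$, which equals $\tau(\mathsf e)$ by Lemma 3.4. So the two projections are equal, and
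$$\mathsf s^2=\big(1-|a(\mathsf z)|^2\big)\,1_{\{\mathsf u<m(\mathsf z)\}}.$$

Taking the diagonal of a matrix contracts $\|\cdot\|_2$. For continuous $f$, it fixes $f(\mathsf u)$ and annihilates $f(\mathsf u)\mathsf z^k$ when $k\ne0$. By density it maps $\mathsf s^2$ to $F(\mathsf u)$. As $F$ is monotone, and so Riemann integrable,
$$\frac1n\sum_j\big(Q_{jj}-F(u_j)\big)^2\to0.\tag{12}$$
Together with (3), this proves (i).

*Step 5: exponential scales.* Choose finitely many disjoint rectangles as in Step 3, with total measure above $\omega(\mathbb T)-\epsilon/2$. The sum of the matrices $T_n(h_n)\Pi'$ converges to a projection with that trace. By (11), at least $(\omega(\mathbb T)-\epsilon/2)n$ eigenvalues of $P$ are exponentially large. With $\Pi$ as in the proof of Theorem 3.1,
$$\mathbb X\mathbb X^T/N\succeq\tfrac12P^{1/2}(I-\Pi)P^{1/2},\qquad\operatorname{rank}\Pi=o_{\mathbb P}(n).$$
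Interlacing proves (ii).

For (iii), put $M(s)=\max_{|\zeta|=e^{-s}}G(a(\zeta))$. Taking $h=1$ in (10),
$$Q_{jj}^{1/2}\le e^{n[M(s)-u_js]+o(n)}+Ce^{-js}.\tag{13}$$
By (4), it suffices to show $M(s)<s$ for a small $s$, and to take $u_*=M(s)/s$.

Let $G_\Omega$ be the Green potential of $\mu$ in $\Omega$. The exit law from $\Omega$ has moments $\int z^kd\mu=\int a^k\,d\theta/2\pi$. By Walsh–Lebesgue it is the image of $d\theta/2\pi$ under $a$. So $G_\Omega(a(\zeta))$ and $-\log|\zeta|$ are harmonic just inside $\mathbb T$, with equal boundary values and normal derivatives. They therefore coincide there.

Finally, $G_\Omega(z)-G(z)=\mathbb E_zG_\Omega(Z_{t_L})$ for $z\in\Omega\setminus\operatorname{supp}\mu$. This is positive, because Brownian motion reaches $\Omega\setminus\overline{\mathbb D}$ before leaving $\Omega$ with positive probability. Hence $M(s)<s$. ∎

**Sharp transition for the Jordan block:** Take $a(\zeta)=\lambda+\zeta$ with $0<\lambda<1$. Then $L$ is the lens $\{|z|<1,\ |z-\lambda|<1\}$. Put
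$$\beta=\arccos\frac\lambda2,\qquad\kappa=\frac{\pi-\beta}{2\beta},\qquad v(z)=\frac\pi2+\frac\pi\beta\arctan\frac{z-\cos\beta}{\sin\beta}.$$
The map $v$ is conformal from $L$ onto the strip $0<\operatorname{Re}v<\pi$. It sends $\lambda$ to $\pi\kappa$, and the side of the lens on $\mathbb T$ to $\operatorname{Re}v=\pi$. Hence, in $L$,
$$G(z)=\log\left|\frac{\sin\frac12(v(z)+\pi\kappa)}{\sin\frac12(v(z)-\pi\kappa)}\right|.$$

**Theorem 4.2.** *For the Jordan block, $\omega(\mathbb T)=\kappa$ and*
$$\mathcal E=\frac2\pi\int_{\mathbb R}\frac{\cos\beta\,\sin^2\beta\,\sin\pi\kappa}{(\cosh t-\cos\pi\kappa)\,(\cos\beta+\cosh(2\beta t/\pi))}\,dt.$$
*Suppose $n\to\infty$, $N/(n\log^6n)\to\infty$ and $u_j\to u\in(0,1)$. Then, in probability,*
$$\frac N{d_j^2}\to F(u),\qquad\frac1n\log\frac{d_j}{\sqrt N}\to\Lambda(u):=\sup_{s>0}\big[us-G(\lambda-e^{-s})\big].$$
*Here $F(u)>0$ exactly when $u<m_*$, and $\Lambda(u)>0$ exactly when $u>m_*$, where*
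$$m_*=\frac\pi{2\beta}\cot\frac\beta2\,\cot\frac{\pi\kappa}2\in(0,1).$$

For $\lambda=0.9$ these formulas give $\kappa\approx0.923$, $m_*\approx0.282$ and $\mathcal E\approx0.056$. By (4), the error in column $j$ is $(1+o_{\mathbb P}(1))\sqrt n/d_j$ on both sides of the transition.

*Proof.* Brownian motion in the strip, started at $\pi\kappa$, exits on the right with probability $\kappa$. On the left side $v=it$, its exit density is $\sin\pi\kappa/[2\pi(\cosh t-\cos\pi\kappa)]$. At the corresponding point $z$,
$$1-|z|^2=\frac{4\cos\beta\sin^2\beta}{\cos\beta+\cosh(2\beta t/\pi)},\qquad|v'(z)|=\frac{\pi(\cos\beta+\cosh(2\beta t/\pi))}{2\beta\sin\beta}.$$
This gives $\omega(\mathbb T)$ and $\mathcal E$. It also gives $m=|v'|\sin\pi\kappa/(\cosh t-\cos\pi\kappa)$, and so $m(\pi)=m_*$.

We next locate the maximum of $G$ on circles about $\lambda$. Let $z\mapsto z'$ be reflection in a line through $\lambda$ that misses $0$. It maps the part of $L$ on the side opposite to $0$ into $L$. On that part, $G(z')-G(z)$ is bounded and harmonic with nonnegative boundary values, so it is nonnegative. Hence $G(\lambda+e^{-s+i\theta})$ is nondecreasing in $|\theta|\le\pi$. Therefore
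$$\max m=m_*,\qquad M(s)=G(\lambda-e^{-s}).$$

The function $M$ is smooth, and it is convex by the three circles theorem. It satisfies $M(0)=0$, $M'(0)=m_*$ and $M(s)=s+O(1)$. Step 5 gives $m_*<1$. The sign statements for $F$ and $\Lambda$ follow, and $M'$ takes every value in $(m_*,1)$.

The shift $T=T_n(\zeta)$ commutes with $A$ and has $TT^T\preceq I$. So $TPT^T\preceq P$, which is equivalent to $T^TQT\preceq Q$. Thus
$$Q_{11}\le Q_{22}\le\dots\le Q_{nn}.$$
The function $F$ is continuous, since $m$ is analytic and nonconstant on its arc. Monotonicity therefore turns (12) into $Q_{jj}\to F(u)$.

It remains to find the exponent. Here $\psi_\zeta=(\zeta^j)_j$ and $(z-A)\psi_\zeta=\zeta^{n+1}e_n$ for $z=\lambda+\zeta$. So (13) holds for every $s>0$, without its second term. This gives
$$\liminf\Big(-\frac1{2n}\log Q_{jj}\Big)\ge\Lambda(u).$$

For the converse, fix $s>0$ and $z=\lambda-e^{-s}$. With the circulant $A^\circ=A+e_ne_1^T$,
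$$R_z=(I-R_ze_ne_1^T)(z-A^\circ)^{-1},\qquad\|(z-A^\circ)^{-1}\|\le C.$$
By (2), all singular values of $z-B$ except the smallest lie in $[c,2]$. Their product is $\exp(n\int\log|z-w|\,d\omega+o(n))$, while $|\det(z-B)|=e^{-ns}$. So $\|(z-B)^{-1}\|=e^{nM(s)+o(n)}$. Since $M(s)>0$, applying (2) again gives
$$e^{nM(s)-o(n)}\le\|Q^{1/2}R_ze_n\|\le e^s\sum_ie^{nu_is}Q_{ii}^{1/2}.$$
Some index $i=i_n$ thus has $\frac1{2n}\log Q_{ii}\ge M(s)-u_is-o(1)$.

Compare this with (13) at all $s'>0$. For any limit point $\tilde u$ of $u_{i_n}$, the function $M(s')-\tilde us'$ is minimal at $s'=s$. Hence $u_{i_n}\to M'(s)$ and $-\frac1{2n}\log Q_{ii}\to\Lambda(M'(s))$.

Choose $M'(s)$ slightly above $\max(u,m_*)$. Then $Q_{jj}\ge Q_{ii}$ for large $n$. The convex function $\Lambda$ is continuous on $(0,1)$ and vanishes on $(0,m_*]$, so $\limsup(-\frac1{2n}\log Q_{jj})\le\Lambda(u)$. Now apply (4). ∎

## 5 Conclusion and future work

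For stable nearly normal dynamics, one harmonic measure determines the bounded part of the normalized data spectrum and the OLS error. For Toeplitz dynamics with a simple symbol, it also determines how the error is shared among the columns. Strong spatial correlations push rows away from each other's span, and they lower the error.

Small distances cannot explain the failures simulated in [10], since the argument for (5) already gives $d_j\ge c\sqrt N$ at $N=3n$. At $n=50$ and $\lambda=0.9$, the first coordinate has stationary standard deviation above $10^{48}$. Rounding is thus a plausible cause, though we have not tested this.

Two questions remain open here. We do not determine the exact limit at a fixed ratio $N/n$. We also do not treat general self-intersecting symbols, for which Lemma 3.4 still holds but the moments need not identify the limit law.
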